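# Assortment Optimization with Rank Cutoffs and Arbitrary Independent Utilities: An Approximation Scheme and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

We study assortment optimization when each customer ranks all products, offered or not, by their random utilities and will buy only from her top $k$. Approximation schemes were known for Gumbel utilities with bounded $k$, and for independent utilities without such a cutoff. We allow arbitrary independent utilities with finite supports and an arbitrary independent distribution for $k$. The difficulty of the problem turns out to be governed by the ratio $\Delta$ between the largest and smallest product revenues. With $n$ products and positive revenues, we find a $(1-\epsilon)$-approximate assortment in time $(n\,2^{\sqrt{\log\Delta}})^{\tilde O(1/\epsilon^3)}$ times a fixed polynomial in the input size. This is a polynomial-time approximation scheme whenever $\log\Delta=O(\log^2 n)$. The threshold is sharp: under the Gap Exponential Time Hypothesis, no such scheme exists under any bound on $\log\Delta$ that is $\omega(\log^2 n)$, even if all customers have the same constant $k$. With no bound on $\Delta$ or $k$, the problem is NP-hard to approximate within a factor of $n^{1-\epsilon}$. The dependence on $\Delta$ disappears if the hazard rate of $k$ is bounded away from one. Our scheme extends to a fixed number of customer segments and, with randomization, to a knapsack constraint.

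## 1. Introduction

A shopper who cannot find any of her few favorite products often leaves, even when the shelf holds something that she prefers to buying nothing. Bai et al. (2021) capture this behavior by giving each customer a consideration depth, also called a rank cutoff. A customer with depth $k$ draws a utility for every product in the market and disregards all but the best $k$ alternatives. For Gumbel utilities and bounded depths, they give a polynomial-time approximation scheme (PTAS) for finding the revenue-maximizing assortment. They close by pointing to consideration sets built on other choice models as a direction for research.

The cutoff makes sense for any utility distribution, but their analysis needs the Gumbel distribution, under which the cutoff scales the purchase probabilities of all offered products by one common factor. Without cutoffs, the Gumbel assumption is unnecessary, since Bowers et al. (2025) give a PTAS for arbitrary independent utilities. It is natural to expect that the two results can be combined. We show that in general they cannot, and we determine how far apart the revenues can be before a PTAS ceases to exist.

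**Main Contributions:** We work with independent utilities whose finite distributions are given explicitly. The depth is independent of the utilities and has an arbitrary distribution. We let $\Delta$ be the ratio between the largest and smallest revenues.

*Approximation Scheme.* For positive revenues, we find a $(1-\epsilon)$-approximate assortment in time $(n\,2^{\sqrt{\log\Delta}})^{\tilde O(1/\epsilon^3)}$ times a fixed polynomial in the input size, where $\tilde O$ hides powers of $\log(1/\epsilon)$ (Theorem 5.1). The depths do not enter the exponent. We thus have a PTAS for all revenue ratios up to $n^{O(\log n)}$. If a customer who rejects an unavailable product always continues with probability at least a constant $\gamma>0$, then we have a PTAS for all revenues. The case $\gamma=1$ is the model without cutoffs.

*Sharp Threshold.* Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent $\sqrt{\log\Delta}$ cannot be improved, even for one constant depth. Hence the range $\log\Delta=O(\log^2n)$ cannot be enlarged. With unrestricted revenues and depths, the problem is NP-hard to approximate within $n^{1-\epsilon}$ (Theorem 3.1). Cutoffs therefore take independent utilities from having a PTAS to being essentially as hard as arbitrary distributions over rankings.

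*Impact of Consideration Sets.* A customer who buys a product of low utility must have ranked few products above it. Conditioning on this event can remove competitors that are almost certain to beat the product otherwise, so different products can face unrelated competition. Our main structural result puts a price on this effect (Lemma 4.3). A competitor with odds $v$ of beating the product costs on the order of $\log(1+v)$ bits of probability to remove, and only $O(\log(n\Delta/\epsilon))$ bits are worth spending. Roughly, each change of competitor raises the odds by a constant factor, so $q$ changes cost $q^2$ bits. This is the source of the square root in both of our bounds.

*Extensions.* We handle a knapsack constraint with a randomized algorithm, provided that each product fits on its own. We also cover a fixed number of customer segments, as well as continuous utilities under polynomial bounds on $\Delta$ and on the inverse of the purchase probability (Section 7).

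**Related Literature:** Talluri and van Ryzin (2004) solve the problem under the multinomial logit model, and Aouad et al. (2023) give an approximation scheme under the exponomial model. Feldman and Topaloglu (2018), Wang and Sahin (2018) and Aouad et al. (2021) study other ways of forming consideration sets. Nip et al. (2017) limit substitution to a single transition of a Markov chain. Our model is that of Bai et al. (2021), published as Bai et al. (2024), with the Gumbel assumption removed. The running time of their scheme is exponential in the largest depth but has no exponential dependence on $\Delta$, so our result does not contain theirs. To our knowledge, the best earlier guarantees for our model are those that hold for all ranking distributions. These are $1/(1+\ln\Delta)$ by Berbeglia and Joret (2020), and order $1/k$ for depths at most $k$ by Aouad et al. (2018) and Feldman et al. (2019).

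We draw on three earlier ideas. Bowers et al. (2025) show that low quantiles of the customer's best utility contribute little revenue, a property that they call utility alignment. They then guess the remaining quantiles and linearize the problem. We follow this outline, and Lemma 4.1 is our substitute for utility alignment, which fails under cutoffs. Describing a sum of indicators by a few large terms and the total of the small ones is standard; see Daskalakis and Papadimitriou (2015). Our reduction adopts from Aouad et al. (2018) the device of letting a vertex earn revenue only when its earlier neighbors are not offered. They may choose the rankings freely, whereas we must generate them from independent utilities.

**Organization:** Section 2 presents the model. Section 3 states the optimization problem and proves the lower bounds. Section 4 gives three structural lemmas. Section 5 assembles the scheme from two parts, which Section 6 establishes. Section 7 gives extensions, and Section 8 concludes.

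## 2. Independent Utilities with Endogenous Consideration Sets

The products are $N=\{1,\ldots,n\}$ with $n\ge2$. Product $i$ has revenue $r_i\ge0$ and utility $U_i$, and the no-purchase option has utility $U_0$. The depth $Y$ takes values in $\{1,\ldots,n\}$, with $\lambda^k=\mathbb P\{Y=k\}$. The random variables $U_0,\ldots,U_n,Y$ are independent. The utilities have finite supports, which we take to be disjoint; this amounts to breaking ties by a fixed priority. All data are rational, $\mathsf{Size}$ is the input length, and $\log$ has base two.

When we offer $S$, a customer buys $i\in S$ if and only if $U_i$ exceeds $U_0$ and the utilities of all other products in $S$, and fewer than $Y$ products in $N$ have utility above $U_i$.

It is helpful to scan the utility values from high to low. Let $u_1>\cdots>u_T$ be the support points of the product utilities. We call $t$ a *step* and let $i(t)$ be the product whose support contains $u_t$. Define

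$$A_t=\{j\in N:U_j>u_t\},\qquad p_{jt}=\mathbb P\{j\in A_t\},\qquad v_{jt}=\frac{p_{jt}}{1-p_{jt}},\qquad V_t(S)=\sum_{j\in S}v_{jt}.$$

The *odds* $v_{jt}\in[0,\infty]$ are nondecreasing in $t$.

For $x\in[0,1]^n$, consider the random assortment that includes each product $j$ independently with probability $x_j$. We identify sets with their indicator vectors. Let $R(x)$ be the expected revenue of this assortment. Let $Q_t^k(x)$ be the probability that $|A_t|<k$ and no product in $A_t$ is offered. Thus, $Q_t^k(x)$ is the sum of the coefficients of degree less than $k$ in

$$F_{t,x}(z)=\prod_{j\in N}\big(1-p_{jt}+(1-x_j)\,p_{jt}\,z\big),\tag{1}$$

and it is zero for $k\le0$. It is nondecreasing in $k$ and nonincreasing in $t$ and $x$. We write $x^{+i}$ for $x$ with its $i$-th entry set to one, and put

$$c_t=r_{i(t)}\;\mathbb P\{U_{i(t)}=u_t\mid U_{i(t)}\le u_t\}\;\mathbb P\{U_0<u_t\}.$$

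**Lemma 2.1 (Expected Revenue)** *We have*

$$R(x)=\sum_{t=1}^T\sum_{k=1}^n\lambda^k\,c_t\,x_{i(t)}\,Q_t^k(x^{+i(t)}).\tag{2}$$

*In polynomial time, we can evaluate $R(x)$ and find an assortment $S$ with $R(S)\ge R(x)$.*

*Proof:* Let $i=i(t)$ and condition on $i$ being offered. A customer with depth $k$ buys $i$ with $U_i=u_t$ exactly when the event defining $Q_t^k(x^{+i})$ occurs, $U_i=u_t$ and $U_0<u_t$. The first event restricts $U_i$ only by requiring $U_i\le u_t$, so independence gives (2). We evaluate (2) by multiplying out (1). Since $R$ is linear in each coordinate, we can round the coordinates one at a time without decreasing it. ■

**Lemma 2.2 (Geometric Decay)** *If $Q_t^{k-1}(x)\le\rho\,Q_t^k(x)$, then $Q_t^{k-a}(x)\le\rho^a\,Q_t^k(x)$ for all $a\ge1$.*

*Proof:* Convolution preserves the class of nonnegative log-concave sequences without internal zeros. The sequence $(Q_t^l(x))_{l\ge1}$ is the convolution of $(1,1,\ldots)$ with the coefficient sequences of the linear factors in (1), so it is log-concave. Hence $Q_t^{l-1}(x)/Q_t^l(x)$ is nondecreasing in $l$ wherever it is defined. ■

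## 3. Assortment Optimization Problem

We wish to solve

$$\mathsf{OPT}=\max_{S\subseteq N}R(S).\tag{3}$$

When all revenues are positive, we set $\Delta=\max_ir_i/\min_ir_i$.

We use two known results on maximum independent set in graphs with $q$ vertices. First, for every $\epsilon>0$, it is NP-hard to approximate within $q^{1-\epsilon}$ (Zuckerman 2007). The second result rests on Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017). This hypothesis asserts that exponential time is needed to distinguish satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates some constant fraction of the clauses. By the linear-size reductions of Papadimitriou and Yannakakis (1991), it yields constants $d,\epsilon_0,c_0>0$ such that no $O(2^{c_0q})$-time algorithm finds a $(1-\epsilon_0)$-approximate independent set in graphs of maximum degree $d$.

**Theorem 3.1 (Computational Complexity)** *Consider instances with positive revenues in which all customers have the same depth.*

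*(a) For every $\epsilon>0$, problem (3) is NP-hard to approximate within a factor of $n^{1-\epsilon}$.*

*(b) Under Gap-ETH, there are constants $k_0$ and $\epsilon_1>0$ such that the following holds for depth $k_0$. No algorithm finds a $(1-\epsilon_1)$-approximate solution in time $2^{o(\sqrt{\log\Delta})}\,\mathrm{poly}(\mathsf{Size})$. Also, for any $f(n)\to\infty$, no polynomial-time algorithm does so on the instances with $\log\Delta\le f(n)\log^2n$.*

*Proof:* Take a graph on the vertices $1,\ldots,q$ with degrees at most $d\ge1$ and independence number $\alpha$. Fix $\beta\in(0,1]$ and let $\Gamma=\lceil8d(d+1)/\beta\rceil$. We create one product for each vertex and $d$ dummy products, so $n=q+d$. Every customer has depth $d+1$. For each vertex $i$, let $N_i$ consist of its neighbors $j<i$, padded with dummies so that $|N_i|=d$.

Say that a product *appears* when the scan reaches its utility. The scan passes through rounds $1,\ldots,q$, then through the deterministic value $U_0$, and then through a final stretch that holds all remaining probability mass. In the first half of round $i$, each product in $N_i$ has one support point. In the second half, product $i$ has one. We choose the masses so that each of these $d+1$ products has not appeared by the end of round $i$ with probability $\Gamma^{-i}$. Vertex $i$ has no support point before round $i$.

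Let $A$ be the set of products that appear before the second half of round $i$. Put $\pi_i=\mathbb P\{A=N_i\}$ and $Z_i=\mathbb P\{|A|\le d\}$. We claim that

$$Z_i\le(1+\beta)\,\pi_i.\tag{4}$$

Each product in $N_i$ has odds $\Gamma^i-1\ge\Gamma^i/2$ of being in $A$. Let $\sigma$ be the total odds of the other products. At most $d+1$ of them had their latest support point in any given round $l<i$, so $1+\sigma\le2(d+1)\Gamma^{i-1}$. A set of size at most $d$ arises from $N_i$ by deleting some number $a$ of products and inserting at most $a$ others. The product of the odds of the inserted products, summed over all possible insertions, is at most $1+\sigma+\cdots+\sigma^a\le(1+\sigma)^a$. Therefore,

$$\frac{Z_i}{\pi_i}\le\sum_{a=0}^d\binom da\Big(\frac{1+\sigma}{\Gamma^i/2}\Big)^a\le\Big(1+\frac{4(d+1)}{\Gamma}\Big)^d\le e^{\beta/2}\le1+\beta.$$

Give vertex $i$ the revenue $r_i=1/\pi_i$ and each dummy the revenue one. Since $\pi_i\ge\frac12\Gamma^{-qn}$, we have $\log\Delta\le1+qn\log\Gamma$.

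For an assortment $S$, let $I(S)$ be the set of vertices $i\in S$ with $N_i\cap S=\varnothing$. It is an independent set. In round $i$, an offered vertex $i$ earns $r_i(1-\Gamma^{-i})\,\mathbb P\{|A|\le d,\ A\cap S=\varnothing\}$. By (4), this amount lies in $[1-\beta,1+\beta]$ if $i\in I(S)$, and is at most $\beta$ otherwise. In all later rounds, the vertex earns at most $r_i\Gamma^{-i}Z_i\le\beta$. The dummies earn at most one in total. Offering a maximum independent set gives the second inequality in

$$R(S)\le|I(S)|+2\beta q+1,\qquad\mathsf{OPT}\ge(1-\beta)\,\alpha.\tag{5}$$

For (a), take $d=q\ge2$ and $\beta=1/q$. The instance has polynomial size and $n=2q$. By (5), an assortment with $R(S)\ge\rho\,\mathsf{OPT}$ yields an independent set of size $\max\{1,|I(S)|\}\ge R(S)/4\ge\rho\alpha/8$.

For (b), take $d$ and $\epsilon_0$ from Gap-ETH, and set $k_0=d+1$, $\beta=\epsilon_0/(10(d+1))$ and $\epsilon_1=\epsilon_0/4$. Since $\alpha\ge q/(d+1)$, by (5), every $(1-\epsilon_1)$-approximate assortment has $|I(S)|\ge(1-\epsilon_0)\alpha$ once $q$ is large. Here $\Gamma$ is a constant, so $\log\Delta=O(q^2)$, which proves the first claim.

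For the second claim, fix $c>0$. Pad the instance to $n=2^{\lceil cq\rceil}$ products, using products of revenue one whose utilities lie below all others. For large $q$, we have $\log\Delta\le f(n)\log^2n$. A polynomial-time algorithm then runs in time $2^{O(cq)}$, where the implied constant does not depend on $c$. A small enough $c$ contradicts Gap-ETH. ■

## 4. Impact of Consideration Sets

We now describe the customers from whom an optimal assortment earns its revenue. We treat two regimes together.

- **(Bounded Revenues)** All revenues are positive. We set $L=\lceil\log(2n\Delta/\epsilon)\rceil$.
- **(Soft Cutoffs)** For some $\gamma\in(0,1]$, we have $\mathbb P\{Y\ge k+1\}\ge\gamma\,\mathbb P\{Y\ge k\}$ for all $k=1,\ldots,n-1$.

Fix $\epsilon\le1/4$ with $1/\epsilon$ an integer, and let $K=6/\epsilon$. Let $S^*$ be an optimal assortment, and assume that $\mathsf{OPT}>0$. By (2), each pair $(t,k)$ with $i(t)\in S^*$ contributes $\lambda^kc_tQ_t^k(S^*)$ to $\mathsf{OPT}$. If $Q_t^k(S^*)>0$, then $V_t(S^*)$ is finite. We call such a pair *significant* if

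$$(1+V_t(S^*))\,Q_t^{k-1}(S^*)\le K\,Q_t^k(S^*),\tag{6}$$

and, in addition, $Q_t^k(S^*)\ge2^{-L}$ in the first regime or $1+V_t(S^*)\le K/\gamma$ in the second.

**Lemma 4.1 (Significant Pairs)** *The significant pairs contribute at least $(1-3\epsilon)\,\mathsf{OPT}$.*

*Proof:* We discard three groups of pairs, each contributing at most $\epsilon\,\mathsf{OPT}$.

First, discard the pairs with $v_{i(t),t}>1/\epsilon$. For each $i\in S^*$, these steps form a lower tail of $U_i$ with probability less than $\epsilon$. The probability of buying $i$ given $U_i$ is nondecreasing in $U_i$, so this tail yields at most an $\epsilon$ fraction of the revenue from $i$.

Second, write $V'_t=V_t(S^*\setminus\{i(t)\})$, and let $x$ offer each product of $S^*$ with probability $1/2$. If $i=i(t)\in S^*$ and $V_t(S^*)$ is finite, then (1) gives

$$F_{t,x^{+i}}(z)=F_{t,S^*}(z)\prod_{j\in S^*\setminus\{i\}}\Big(1+\frac{v_{jt}}2z\Big).$$

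Keeping the linear term of the product, we get $Q_t^k(x^{+i})\ge\frac12V'_t\,Q_t^{k-1}(S^*)$. Summing over such steps in (2) and using $R(x)\le\mathsf{OPT}$, we obtain

$$\sum_t\sum_k\lambda^k\,c_t\,V'_t\,Q_t^{k-1}(S^*)\le4\,\mathsf{OPT}.\tag{7}$$

We may therefore discard the pairs with $V'_t\,Q_t^{k-1}(S^*)>\frac4\epsilon Q_t^k(S^*)$. Every remaining pair with a positive contribution satisfies (6), because $Q_t^{k-1}\le Q_t^k$ and $1+\frac1\epsilon+\frac4\epsilon\le K$.

Third, in the bounded revenue regime, discard the pairs with $Q_t^k(S^*)<2^{-L}$. Fix $k$ and let $t$ be the first such step. From step $t$ onward, a customer with depth $k$ yields an expected revenue of at most $2^{-L}\,\mathbb P\{U_0<u_t\}\max_ir_i$. On the other hand, $\mathbb P\{A_t=\varnothing\}\le Q_t^k(S^*)<1/2$. So, with probability at least $\frac12\mathbb P\{U_0<u_t\}$, the best product beats the no-purchase option, and any customer buys it when it is offered alone. Thus, $\sum_iR(\{i\})\ge\frac12\mathbb P\{U_0<u_t\}\min_ir_i$. Averaging over $k$, the loss is at most

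$$2\Delta\,2^{-L}\sum_{i\in N}R(\{i\})\le2n\Delta\,2^{-L}\,\mathsf{OPT}\le\epsilon\,\mathsf{OPT}.$$

In the soft cutoff regime, discard instead the steps with $V'_t>4/(\epsilon\gamma)$. At such a step, we have $|S^*|\ge2$, so $A_t\cap S^*=\varnothing$ implies $|A_t|\le n-2$. It follows that

$$\sum_k\lambda^kQ_t^{k-1}(S^*)=\mathbb P\{Y\ge|A_t|+2,\ A_t\cap S^*=\varnothing\}\ge\gamma\sum_k\lambda^kQ_t^k(S^*).$$

By (7), the loss is at most $\epsilon\,\mathsf{OPT}$. The remaining pairs have $1+V_t(S^*)\le1+\frac1\epsilon+\frac4{\epsilon\gamma}\le K/\gamma$. ■

The next lemma shows that, under a condition like (6), products with small odds matter only through their total odds.

**Lemma 4.2 (Exchanging Small Products)** *Fix $t$, $k$, $W>0$, $\kappa\ge1$ and $0<\sigma\le1/(18\kappa^2)$. Let $x,y\in[0,1]^n$ agree outside a set $J$, where*

$$v_{jt}\le\sigma W\ \ \forall j\in J,\qquad\Big|\sum_{j\in J}(x_j-y_j)\,v_{jt}\Big|\le\sigma W,\qquad\sum_{j\in J}|x_j-y_j|\,v_{jt}\le4W.$$

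*If $W\,Q_t^{k-1}(y)\le\kappa\,Q_t^k(y)$, then*

$$\big|Q_t^k(x)-Q_t^k(y)\big|+\frac W{2\kappa}\big|Q_t^{k-1}(x)-Q_t^{k-1}(y)\big|\le72\,\sigma\kappa^2\,Q_t^k(y).$$

*Proof:* We drop the index $t$. At any point $\hat x\in[0,1]^n$ and for $j\in J$, write the polynomial in (1) as $F=(1+(1-\hat x_j)v_jz)\,H_j$. Coefficient by coefficient, we have $0\le H_j\le F$. Moreover,

$$\frac{\partial F}{\partial\hat x_j}=-v_j\,zH_j=-v_j\,zF+(1-\hat x_j)\,v_j^2\,z^2H_j.$$

Hence $\partial Q^l/\partial\hat x_j$ equals $-v_jQ^{l-1}$ plus a term between $0$ and $v_j^2Q^{l-2}$. Letting $q_l(s)=Q^l(y+s(x-y))$ for $s\in[0,1]$, the assumptions give

$$|q_l'(s)|\le\sigma W\,q_{l-1}(s)+4\sigma W^2\,q_{l-2}(s).$$

Put $\omega=W/(2\kappa)$ and $\Psi(s)=\sum_{l\le k}\omega^{k-l}q_l(s)$. With $c=18\sigma\kappa^2\le1$, we get

$$\sum_{l\le k}\omega^{k-l}|q_l'(s)|\le(2\sigma\kappa+16\sigma\kappa^2)\,\Psi(s)\le c\,\Psi(s).$$

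In particular, $\Psi(s)\le e^{cs}\Psi(0)$. By Lemma 2.2, $\Psi(0)\le2Q^k(y)$. Integrating the last display over $[0,1]$ gives $\sum_{l\le k}\omega^{k-l}|q_l(1)-q_l(0)|\le2(e^c-1)Q^k(y)\le4c\,Q^k(y)$. The terms $l=k$ and $l=k-1$ give the result. ■

Let $\tau^*$ be the last step that belongs to a significant pair. For any step $\tau$, sort the products by increasing $v_{j\tau}$, and let $C_\tau$ be the longest prefix of this order with

$$\sum_{j\in C_\tau}\log(1+v_{j\tau})\le12L.\tag{8}$$

We can compute $C_\tau$ without knowing $S^*$. The next lemma shows that $C_{\tau^*}$ contains nearly all of $S^*$, unless the total odds of $S^*$ are small.

**Lemma 4.3 (Budget on the Odds)** *In the bounded revenue regime, we have $V_{\tau^*}(S^*)\le4K$ or $|S^*\setminus C_{\tau^*}|\le4K$.*

*Proof:* Let $(\tau^*,k)$ be significant, and drop the index $\tau^*$. Suppose that $V(S^*)>4K$, and set $b=(1+V(S^*))/(4K)>1$. At most $4K$ products of $S^*$ have $v_j>b$. It thus suffices to show that the products with $v_j\le b$ satisfy (8), since they then belong to $C_{\tau^*}$.

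Let $E$ be the event that $|A|<k$ and $A\cap S^*=\varnothing$, and let $\nu_j=\mathbb P\{j\in A\mid E\}$. Consider a product with $v_j\le b$. Deleting $j$ from an outcome in $E$ that contains $j$ divides its probability by $v_j$, and produces an outcome counted by $Q^{k-1}(S^*)$. By (6),

$$\nu_j\le v_j\,\frac{Q^{k-1}(S^*)}{Q^k(S^*)}\le\frac{v_j}{4b}\le\frac{v_j}{2(1+v_j)}=\frac{p_j}2.$$

The relative entropy, in nats, of a Bernoulli$(\nu_j)$ distribution with respect to a Bernoulli$(p_j)$ distribution is therefore

$$\int_{\nu_j}^{p_j}\frac{s-\nu_j}{s(1-s)}\,ds\ \ge\ \frac13\int_{3p_j/4}^{p_j}\frac{ds}{1-s}\ \ge\ \frac1{12}\int_0^{p_j}\frac{ds}{1-s}=\frac1{12}\ln(1+v_j).$$

The law of $A$ is a product measure. By the subadditivity of entropy, the sum of these relative entropies is at most the relative entropy of the law of $A$ given $E$ with respect to the law of $A$. The latter equals $\ln(1/Q^k(S^*))\le L\ln2$. ■

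## 5. Approximation Scheme

Our scheme guesses the products of $S^*$ whose odds are ever large relative to the total, along with the total odds of the others. Set $\delta=\epsilon/(7000K^2)$, so that $\delta=\Theta(\epsilon^3)$. Fix a step $\tau$ and a set $S$ with $V_\tau(S)$ finite. For $\eta\in[0,1]$, an *$\eta$-sketch of $S$ up to $\tau$* is a pair $(B,\theta)$ with $B\subseteq S$ and $\theta\in\mathbb R_+^\tau$ such that, for all $t\le\tau$,

$$v_{jt}\le\delta\,(1+V_t(S))\ \ \forall j\in S\setminus B,\qquad\big|\theta_t-V_t(S\setminus B)\big|\le\delta\,(\eta+V_t(S)).\tag{9}$$

The scheme has two parts.

**Part 1. From a Sketch to an Assortment:** Given any $(\tau,B,\theta)$ with $V_\tau(B)$ finite, we compute an assortment in polynomial time. If $\tau=\tau^*$ and $(B,\theta)$ is a 1-sketch of $S^*$, then its expected revenue is at least $(1-5\epsilon)\,\mathsf{OPT}$.

**Part 2. Candidate Sketches:** For each $\tau$, we list candidate pairs $(B,\theta)$, spending polynomial time on each. The list for $\tau^*$ contains a 1-sketch of $S^*$. The length of each list is

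- $n^{O(\delta^{-1}\log(1/\delta))}\;2^{O(\delta^{-1}\log^2(1/\delta)\sqrt L)}$ in the bounded revenue regime,
- $n^{O(\delta^{-1}\log(1/(\delta\gamma)))}$ in the soft cutoff regime.

We establish the two parts in Sections 6.1 and 6.2. Together, they give our main result.

**Theorem 5.1 (Approximation Scheme)** *For any $\epsilon\in(0,1/2)$, a deterministic algorithm finds a $(1-\epsilon)$-approximate solution to problem (3) within the following time.*

*(a) If all revenues are positive, then the time is $\big(n\,2^{\sqrt{\log\Delta}}\big)^{O(\epsilon^{-3}\log^3(1/\epsilon))}\,\mathrm{poly}(\mathsf{Size})$.*

*(b) If $\mathbb P\{Y\ge k+1\}\ge\gamma\,\mathbb P\{Y\ge k\}$ for all $k<n$ and some $\gamma\in(0,1]$, then the time is $n^{O(\epsilon^{-3}\log(1/(\epsilon\gamma)))}\,\mathrm{poly}(\mathsf{Size})$.*

*Proof:* Run both parts with accuracy $1/\lceil5/\epsilon\rceil$ in place of $\epsilon$. Apply Part 1 to every step and every candidate from Part 2, and return the best assortment found, using Lemma 2.1 to compare them. The guarantee follows from the correct candidate. The running times follow from $\delta=\Theta(\epsilon^3)$ and $\sqrt L=O(\sqrt{\log\Delta}+\log n\,\log(1/\epsilon))$. ■

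By Theorems 3.1 and 5.1, under Gap-ETH, the best dependence on the revenue ratio is $2^{\Theta(\sqrt{\log\Delta})}$ for every sufficiently small fixed $\epsilon$. Part (b) gives a PTAS for arbitrary revenues when, for example, the depth follows a fixed geometric or power law distribution, capped at $n$.

## 6. Linearization and Candidate Sketches

### 6.1 From a Sketch to an Assortment

Given $(\tau,B,\theta)$, set $W_t=1+V_t(B)+\theta_t$ and $J=\{j\notin B:v_{jt}\le2\delta W_t\ \forall t\le\tau\}$. Let $\mathcal P$ be the polytope of all $x\in[0,1]^n$ with

$$x_j=1\ \ \forall j\in B,\qquad x_j=0\ \ \forall j\notin B\cup J,\qquad\Big|\sum_{j\in J}v_{jt}\,x_j-\theta_t\Big|\le2\delta W_t\ \ \forall t\le\tau.$$

If $\mathcal P$ is empty, then we return the empty assortment. Otherwise, pick any $\bar x\in\mathcal P$. We *keep* a pair $(t,k)$ if $t\le\tau$ and $W_t\,Q_t^{k-1}(\bar x)\le4K\,Q_t^k(\bar x)$. Let $w_i$ be the sum of $\lambda^kc_tQ_t^k(\bar x)$ over the kept pairs with $i(t)=i$. We maximize $\sum_iw_ix_i$ over $\mathcal P$ and round the solution by Lemma 2.1. The next proposition gives Part 1, since $(1-\epsilon)(1-4\epsilon)\ge1-5\epsilon$.

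**Proposition 6.1 (Linearization)** *(i) Let $x\in\mathcal P$ and $x_i>0$. Conditional on being offered, product $i$ earns at least $(1-\epsilon)w_i$ under $x$. Hence $R(x)\ge(1-\epsilon)\sum_iw_ix_i$.*

*(ii) If $\tau=\tau^*$ and $(B,\theta)$ is a 1-sketch of $S^*$, then $S^*\in\mathcal P$ and $\sum_{i\in S^*}w_i\ge(1-4\epsilon)\,\mathsf{OPT}$.*

*Proof:* Let $x,y\in\mathcal P$, $i\in B\cup J$ and $t\le\tau$. Both $x$ and $x^{+i}$ agree with $y$ outside $J$. On $J$, their total odds differ from those of $y$ by at most $6\delta W_t$. The sum of the two totals is at most $2\theta_t+6\delta W_t\le4W_t$. So, Lemma 4.2 applies to both pairs of vectors with $W=W_t$ and $\sigma=6\delta$. For $1\le\kappa\le4K$, its error factor is $72\sigma\kappa^2\le6912\,\delta K^2\le\epsilon$.

For (i), take $y=\bar x$ and $\kappa=4K$. Every kept pair with $i(t)=i$ satisfies $Q_t^k(x^{+i})\ge(1-\epsilon)Q_t^k(\bar x)$, and the claim follows from (2).

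For (ii), by (9), $W_t$ is within a factor of two of $1+V_t(S^*)$, and therefore $S^*\in\mathcal P$. Let $(t,k)$ be significant. By (6), we have $W_tQ_t^{k-1}(S^*)\le2K\,Q_t^k(S^*)$. Lemma 4.2 with $y=S^*$, $x=\bar x$ and $\kappa=2K$ gives

$$Q_t^k(\bar x)\ge(1-\epsilon)\,Q_t^k(S^*),\qquad W_t\,Q_t^{k-1}(\bar x)\le(2K+4K\epsilon)\,Q_t^k(S^*)\le4K\,Q_t^k(\bar x),$$

where the last inequality uses $\epsilon\le1/4$. Thus, every significant pair is kept, and its term in $w_{i(t)}$ is at least $1-\epsilon$ times its contribution to $\mathsf{OPT}$. Lemma 4.1 completes the proof. ■

### 6.2 Constructing the Candidate Sketches

Fix $\tau$. We ignore the products with infinite odds at $\tau$, since $S^*$ has none when $\tau=\tau^*$. We use two facts that are immediate from (9). The pair $(S,0)$ is a 0-sketch of $S$. Also, given sketches of disjoint sets with parameters $\eta_a$, taking the union of the sets $B$ and the sum of the vectors $\theta$ gives a sketch of the union with parameter $\sum_a\eta_a$.

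Guessing the steps at which the total odds increase would put a logarithmic factor in the exponent. We avoid this by representing the total as a sparse weighted sum of products.

**Lemma 6.2 (Sparse Sketches)** *Let $D$ be a set of $d$ products, $\eta\in(0,1]$ and $\Omega\ge0$. Let $h$ be an integer with $h\ge5\ell/\delta$, where $\ell=1+\log(1+\Omega/\eta)$. We can list at most $\big(e\,(1+\frac{2d}{\delta h})\big)^{3h}$ pairs that include an $\eta$-sketch of every $S\subseteq D$ with $V_\tau(S)\le\Omega$.*

*Proof:* Let $\mu_t=\eta+V_t(S)$, which is nondecreasing and lies in $[\eta,\eta+\Omega]$. Let $B$ consist of the products $j\in S$ with $v_{jt}>\delta\mu_t$ for some $t\le\tau$. Split the steps into at most $\ell$ intervals on which $\mu_t$ varies by less than a factor of two. A product that qualifies for $B$ in an interval has odds above $\delta\mu_t/2$ at the last step $t$ of that interval. There are at most $2/\delta$ such products, so $|B|\le2\ell/\delta\le h$.

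Next, split the steps into at most $2\ell/\delta$ intervals on which $\mu_t$ varies by less than a factor of $1+\delta/2$. Consider the system in $y\in\mathbb R_+^{S\setminus B}$ that requires $\sum_jy_j=|S\setminus B|$, and $\sum_jy_jv_{jt}=V_t(S\setminus B)$ at the first and last steps of every interval. It has at most $h$ equations, and the vector of ones solves it. Hence it has a basic solution $y$ with at most $h$ nonzero entries.

Within an interval, $\sum_jy_jv_{jt}$ and $V_t(S\setminus B)$ are nondecreasing and agree at both ends, so they differ by at most $\delta\mu_t/2$. Round the entries of $y$ down to multiples of $\delta/2$, which changes the first sum by at most $\delta V_t(S)/2$. With the rounded $y$, the vector $\theta_t=\sum_jy_jv_{jt}$ satisfies (9).

We list all choices of $B$, of the support of $y$, and of its entries, which sum to at most $d$. Each of the three has at most $\binom{\lfloor2d/\delta\rfloor+h}{h}\le(e(1+\frac{2d}{\delta h}))^h$ possibilities. ■

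In the soft cutoff regime, we have $V_{\tau^*}(S^*)\le K/\gamma$. Lemma 6.2 with $D=N$, $\eta=1$ and $\Omega=K/\gamma$ then gives Part 2. It remains to treat the other regime.

**Proposition 6.3 (Number of Candidates)** *Part 2 holds in the bounded revenue regime.*

*Proof:* We partition the products into groups and list sketches for the part of $S^*$ in each group. The candidates are all combinations of these sketches.

*Products outside $C_\tau$.* We list $(S,0)$ for every set $S$ of at most $4K$ such products. We add the list of Lemma 6.2 with $\eta=1/2$ and $\Omega=4K$. By Lemma 4.3, when $\tau=\tau^*$, these pairs include a $\frac12$-sketch of $S^*\setminus C_\tau$. Their number is $n^{O(\delta^{-1}\log(1/\delta))}$.

For the products in $C_\tau$, let $\ell_j=\log(1+v_{j\tau})$, $\bar a=\lceil\log\sqrt{12L}\rceil$ and $\eta=1/(2(\bar a+2))$. By (8), the values $\ell_j$ sum to at most $12L\le4^{\bar a}$. Also, $v_{j\tau}\le\ell_j$ whenever $v_{j\tau}\le1$.

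*Large odds.* At most $2^{\bar a}=O(\sqrt L)$ products have $\ell_j>2^{\bar a}$. We list $(S,0)$ for every subset $S$ of them.

*Intermediate odds.* Let $D_0$ hold the products with $\delta<v_{j\tau}\le1$. For $a=1,\ldots,\bar a$, let $D_a$ hold those with $2^{a-1}<\ell_j\le2^a$. For every $a$, we have $|D_a|\le2\cdot4^{\bar a}/(\delta2^a)$ and $V_\tau(D_a)\le|D_a|\,2^{2^a}$. We can thus apply Lemma 6.2 to all subsets of $D_a$, with some $h_a\ge2^a/\delta$ satisfying $h_a=O(\delta^{-1}(2^a+\log(L/\delta)))$. Since $2|D_a|/(\delta h_a)\le4^{\bar a-a+1}/\delta$, the logarithm of the number of combinations over these groups is

$$O\Big(\frac1\delta\sum_{a=0}^{\bar a}\Big(2^a+\log\frac L\delta\Big)\Big(\bar a-a+\log\frac1\delta\Big)\Big)=O\Big(\frac{\log^2(1/\delta)}{\delta}\sqrt L\Big).$$

Here we use $\sum_a2^a(\bar a-a)=O(2^{\bar a})$ and $\bar a^3=O(\sqrt L)$.

*Small odds.* Let $D$ hold the products of $C_\tau$ with $v_{j\tau}\le\delta$, so $V_\tau(D)\le12L$. For any $S\subseteq D$, the first condition in (9) holds with $B=\varnothing$. Split the steps into at most $g=1+24L/(\delta\eta)$ blocks on which $V_t(D)$ varies by less than $\delta\eta/2$. These blocks do not depend on $S$, and $V_t(S)$ also varies by less than $\delta\eta/2$ on each of them.

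On a block with first step $t_1$, set $\theta_t=\eta(1+\delta/2)^z-\eta$, where $z$ is the largest integer for which this value is at most $V_{t_1}(S)$. Then

$$0\le V_t(S)-\theta_t\le\frac{\delta\eta}2+\frac\delta2\,(\eta+V_t(S)),$$

so $(\varnothing,\theta)$ is an $\eta$-sketch of $S$. Across the blocks, $z$ is nondecreasing and lies between zero and $\bar z=\frac2\delta\log(1+12L/\eta)$. There are at most $(g+1)^{\bar z}=2^{O(\delta^{-1}\log^2(L/\delta))}$ such sequences, and we list them all.

The parameters of the groups add up to $\frac12+(\bar a+2)\eta=1$. Thus, when $\tau=\tau^*$, some combination is a 1-sketch of $S^*$. Multiplying the lengths of the lists gives the bound in Part 2. ■

## 7. Extensions

We first consider a knapsack constraint, which includes a cardinality constraint as a special case. Product $j$ occupies space $s_j\in[0,1]$, and an assortment is feasible if its total space is at most one.

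**Theorem 7.1 (Knapsack Constraint)** *Under either assumption of Theorem 5.1, and with the corresponding running time, a randomized algorithm returns a feasible assortment whose expected revenue is at least $1-\epsilon$ times the constrained optimum.*

*Proof:* Let $S^*$ and $\mathsf{OPT}$ refer to the constrained problem. Section 4 compares $S^*$ only with its subsets and with singletons, all of which are feasible. So, the results of Sections 4 and 6 continue to hold. We check all feasible assortments with at most $\epsilon^{-3}$ products directly, and assume that $S^*$ is larger.

Along with the sketch, guess the set $H$ of the $\epsilon^{-3}$ products of $S^*$ that occupy the most space, and let $\bar s=\min_{j\in H}s_j$. Add to $\mathcal P$ the knapsack constraint, the constraints $x_j=1$ for $j\in H$, and the constraints $x_j=0$ for $j\notin H$ with $s_j>\bar s$. Take the guess whose linear program has the largest value, with solution $x$. By Proposition 6.1(ii), $\sum_iw_ix_i\ge(1-4\epsilon)\mathsf{OPT}$.

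Split $H$ into $1/\epsilon$ groups of $g=\epsilon^{-2}$ products. Obtain $x'$ from $x$ by setting to zero the group with the smallest total $w_i$, and multiplying the entries outside $H$ by $1-\epsilon$. Then $\sum_iw_ix'_i\ge(1-\epsilon)\sum_iw_ix_i$. Sample an assortment from $x'$, and replace it with the empty set if it is infeasible.

Let $\Sigma=\sum_{j\notin H}s_jx_j$. The sampled space outside $H$ has mean $(1-\epsilon)\Sigma$ and variance at most $\bar s\Sigma$. If $x'_i>0$ and the sample together with $i$ is infeasible, then this space exceeds $\Sigma+(g-1)\bar s$. This cannot happen if $\bar s\Sigma=0$. Otherwise, by Chebyshev's inequality, it has probability at most

$$\frac{\bar s\,\Sigma}{(\epsilon\Sigma+(g-1)\bar s)^2}\le\frac1{4\epsilon(g-1)}\le\epsilon.$$

Conditional on offering $i$, both its purchase probability and the indicator of feasibility are nonincreasing in the other inclusions. Nonincreasing functions of independent random variables are nonnegatively correlated (Harris 1960). Since $x'\le x$, Proposition 6.1(i) shows that the expected revenue is at least $(1-\epsilon)^2\sum_iw_ix'_i\ge(1-7\epsilon)\mathsf{OPT}$.

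We use this random assortment unless the best small assortment has revenue at least $(1-\epsilon)^2\sum_iw_ix'_i$, in which case we return that one. Rescaling $\epsilon$ gives the result. ■

**Customer Segments:** Suppose that there are $c$ segments, each with its own independent utilities and depth distribution. The three losses in Lemma 4.1 add over the segments: the first is a fraction of each product's revenue, the second follows from (7) summed over the segments, and the third is bounded through $\sum_iR(\{i\})$ or, for soft cutoffs, through (7). The other lemmas apply to one segment at a time. We guess a step and a sketch for each segment that has a significant pair, intersect the polytopes, and add the vectors $w$, weighted by the segment probabilities. Theorems 5.1 and 7.1 then hold with the exponents multiplied by $c$.

**Continuous Utilities:** Suppose that the revenues are positive and the utilities have continuous distribution functions that we can evaluate and invert. Let $p_0=\mathbb P\{\max_{j\in N}U_j>U_0\}$. Cut the line into $O(n/\zeta)$ cells, each having probability at most $\zeta$ under every utility, and replace each utility by its cell. The ranking changes with probability at most $n^2\zeta$, whereas $\mathsf{OPT}\ge p_0\min_ir_i/n$. With $\zeta=\epsilon p_0/(n^3\Delta)$, every expected revenue changes by at most $\epsilon\,\mathsf{OPT}$. We thus obtain a PTAS whenever $\Delta$ and $1/p_0$ are polynomially bounded. This covers, for example, independent probit utilities with arbitrary means and variances.

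## 8. Conclusions

Under arbitrary independent utilities, rank cutoffs admit a PTAS as long as $\log\Delta=O(\log^2n)$, and under Gap-ETH they admit none beyond that range. Several questions remain. Our scheme is not meant to be practical, and we do not know whether $\epsilon$ can be removed from the exponent of $n$. Our hard instances use specially designed utilities, so particular families, such as normal utilities with unequal variances, may admit a PTAS for all revenues. Finally, our arguments rely on independence within each segment. It would be interesting to know what a rank cutoff does to tractable models with correlated utilities, such as the Markov chain choice model.
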